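# Regret Equivalence for Unsupervised Sensor Acquisition by a Bit Flip

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the dominance condition, choosing a sensor in a cascade without seeing labels is regret equivalent to a stochastic bandit with side observations. We prove this by one change of variables: add the first sensor's output, modulo 2, to the label and to every prediction. No loss changes, and the resulting sensor problem is the bandit. Both directions follow at once, for any number of sensors and without computing a probability. We also show that the rewards of this bandit cannot in general be made independent across arms.

## 1 Introduction

Screening and diagnostic systems often run tests in a fixed order, paying more at each stage for a more reliable answer. Where to stop depends on the error rates of the tests, and these cannot be measured if the truth is never revealed. Anonymous (2016) calls this the Sensor Acquisition Problem (SAP). The main result there, Theorem 2, assumes that no sensor spoils a correct prediction of an earlier one. It states that SAP is then regret equivalent to a multi-armed bandit (MAB) with side observations.

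This note gives a simpler proof. In every round where the first sensor outputs 1, flip the label and all the predictions. The losses are unaffected. The new label indicates whether the first sensor erred, so dominance makes it at least as large as every new prediction. Each prediction error is therefore *label minus prediction*. The label cancels from the regret, and the predictions, less their costs, are bandit rewards.

**Related Work:** The bandit, its graph and the conversion of bandit policies into SAP policies are due to Anonymous (2016). That proof computes a disagreement probability by conditioning, appeals to sufficiency to discard part of the feedback, and expands both regrets in gaps and expected numbers of pulls. It treats two sensors first and then the general case. None of these steps is needed here.

The closest other treatment is Section 5 of Hanawal et al. (2016); see also Hanawal et al. (2017). It follows a separate formula for differences of error rates, and leaves the equality of regrets to a calculation. Its converse passes the bandit's bits to the SAP policy, as ours does, but relies on an unspecified right inverse of the map between instances. It also takes the arms to be independent, which Proposition 1 rules out. Verma et al. (2019) quote the equivalence and go on to study a weaker dominance condition.

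Removing an action-independent term from the loss is a standard device in partial monitoring (Piccolboni & Schindelhauer, 2001; Antos et al., 2011). Bechavod et al. (2019) use it for one-sided feedback. Our addition is the flip, which produces in a single step both that term and the instance needed for the converse.

**Structure of paper:** Sections 2 and 3 define the two problems, Section 4 states the equivalence, and Section 5 adds contexts. Appendix A contains the entire proof of the main theorem and uses no other result.

## 2 Sensor Acquisition Problem

There are $K\ge2$ sensors. An instance $P$ is the law of a binary vector $(Y,\hat Y^1,\dots,\hat Y^K)$, consisting of a label and $K$ predictions. Sensor $k$ has error rate $\gamma_k=\Pr\{\hat Y^k\ne Y\}$.

Each round $t$ uses a fresh draw from the unknown $P$. A policy, possibly randomized, chooses $a_t\in[K]$ from its past actions and feedback. Action $k$ reveals $\hat Y_t^1,\dots,\hat Y_t^k$ and incurs the unobserved loss

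$$L_t(k)=\mathbf 1\{\hat Y_t^k\ne Y_t\}+C_k,$$

where $C_k$ is the known total cost of reaching stage $k$. Every action pays $C_1$, so we normalize $C_1=0$. The regret of a policy $\pi$ is

$$R_T(\pi,P)=\max_{k}\ \mathbb E\sum_{t=1}^T\big(L_t(a_t)-L_t(k)\big).\tag{1}$$

**Assumption 1 (Dominance Condition).** *Almost surely, $\hat Y^i=Y$ implies $\hat Y^j=Y$ for all $j>i$.*

We call an instance *dominated* if it satisfies this assumption.

## 3 Background on Bandits with Side Information

A bandit instance $\nu$ is the joint law of a reward vector $(X(1),\dots,X(K))$, drawn afresh in each round. The regret of a policy $\sigma$ is

$$R_T(\sigma,\nu)=\max_{k}\ \mathbb E\sum_{t=1}^T\big(X_t(k)-X_t(a_t)\big).\tag{2}$$

We use the side-observation graph $G^S$ of the cascade. Arm 1 has the known reward 0, and playing arm $k$ reveals $X_t(j)$ for $1<j\le k$.

The bandit instance $\phi(P)$ associated with a SAP instance $P$ is the law of

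$$X(k)=\mathbf 1\{\hat Y^k\ne\hat Y^1\}-C_k,\qquad k\in[K].\tag{3}$$

These are the observations in mapping (35) of Anonymous (2016), with the known costs subtracted.

## 4 Regret Equivalence

**Definition 1 (Regret Equivalence; Anonymous, 2016).** *Two problems are regret equivalent if every policy for either one can be converted into a policy for the other, whose regret on each instance equals that of the original policy on some corresponding instance.*

### 4.1 SAP with two sensors

**Theorem 1.** *Under Assumption 1, SAP with two sensors is regret equivalent to a stochastic 1-armed bandit, that is, a bandit with one known constant arm and one random arm.*

This is the case $K=2$ of the main theorem.

### 4.2 SAP with any number of sensors

**Theorem 2.** *Under Assumption 1, SAP with $K\ge2$ sensors is regret equivalent to the MAB (3) with graph $G^S$, in which arm $k$ has mean $\gamma_1-\gamma_k-C_k$.*

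*Precisely, to each dominated $P$ one can assign a dominated $P^\circ$ with the same error rates, so that:*

*(a) every bandit policy $\sigma$ converts into a SAP policy $\sigma'$ with $R_T(\sigma',P)=R_T(\sigma,\phi(P))$;*

*(b) every SAP policy $\pi$ converts into a bandit policy $\pi'$ with $R_T(\pi',\phi(P))=R_T(\pi,P^\circ)$.*

*The conversions depend on neither $P$ nor $T$.*

Since $P^\circ$ keeps the error rates, the equivalence holds for the class of all dominated instances and for any subclass defined by error rates. On each such class the two problems have the same minimax regret.

**Remark 1.** The bandit depends on $P$ only through the error rates. The indicator in (3) equals 1 exactly when sensor 1 is wrong and sensor $k$ is right, so it is nondecreasing in $k$. The law of a nondecreasing binary vector is determined by its means. Hence $\phi(P)$ is the law of $\big(\mathbf 1\{U\le\gamma_1-\gamma_k\}-C_k\big)_{k}$ for a single uniform $U\in(0,1]$.

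**Remark 2.** One cannot replace $P^\circ$ by $P$ in (b). The instance with all bits equal to 0 and the instance with all bits equal to 1 give the same bandit. Consider the policy that opens with action 1, and thereafter plays $K$ if its first reading was 1 and plays 1 otherwise. Its regrets on the two instances are $0$ and $(T-1)C_K$.

Anonymous (2016) introduces the standard MAB with independent arms, although the reduction there produces the dependent rewards (3). For $K=2$ this makes no difference. The next result, which is not used in proving Theorem 2, shows that in general the theorem must be read with dependent rewards.

**Proposition 1.** *Let $K=3$ and $(C_1,C_2,C_3)=(0,0,\tfrac12)$. Replace each $\phi(P)$ by any instance with the same means and independent arms. Then (a) and (b) cannot both hold, whichever dominated instances with the required error rates serve as $P^\circ$.*

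## 5 Extension to context based prediction

Now let the learner see a context $x_t$ from a bounded set $\mathcal C\subset\mathbb R^d$ before acting. The contexts do not depend on the actions. Given $x_t=x$ and the past, the label and predictions have a dominated law $P_x$ with error rates $\gamma_k(x)$. Regret is measured against the best action for each context.

**Theorem 3.** *Let $K=2$ and $\gamma_k(x)+C_k=x^\top\theta_k$ for $k=1,2$ and all $x\in\mathcal C$. Then contextual SAP is regret equivalent to a stochastic linear bandit with decision sets $\{0,x_t\}$, parameter $\theta_1-\theta_2$ and rewards (3).*

## A Proof of Theorems 1 and 2

Write $\oplus$ for addition modulo 2 and set

$$Y_t^\circ=Y_t\oplus\hat Y_t^1,\qquad B_t^k=\hat Y_t^k\oplus\hat Y_t^1,$$

so that $X_t(k)=B_t^k-C_k$. Let $P^\circ$ be the instance with label $Y_t^\circ$ and predictions $B_t^k$. The flip does not change which sensors are right. So $P^\circ$ is dominated and has the same losses and error rates as $P$.

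If $Y_t^\circ=0$, then sensor 1 is right, so every sensor is right and every $B_t^k$ is 0. Thus $B_t^k\le Y_t^\circ$, and

$$L_t(k)=|Y_t^\circ-B_t^k|+C_k=Y_t^\circ-X_t(k).\tag{4}$$

Taking expectations gives the stated means. Since $Y_t^\circ$ does not depend on $k$, the summands of (1) and (2) are equal. The same actions therefore have the same regret on $P$, $P^\circ$ and $\phi(P)$.

It remains to produce the same actions. The converted policy plays whatever the original policy requests, and answers it as follows.

(a) After action $k$ on $P$, the policy $\sigma'$ returns $(\hat Y_t^j\oplus\hat Y_t^1)-C_j$ for $1<j\le k$. This is what $\sigma$ sees on $\phi(P)$.

(b) After action $k$ on $\phi(P)$, the policy $\pi'$ returns $X_t(j)+C_j$ for $1\le j\le k$, where $X_t(1)=0$. This is what $\pi$ sees on $P^\circ$.

With the same internal randomness, the converted and original policies thus act identically in every round. ∎

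## B Proof of Proposition 1

Suppose (a) and (b) hold. Take two dominated instances $P$ and $Q$, both with $Y=1$ and $\hat Y^1=0$:

| Instance | Law of $(\hat Y^2,\hat Y^3)$ | Suboptimality gaps of actions 1, 2, 3 |
|---|---|---|
| $P$ | $(1,1)$ with probability $\frac14$, otherwise $(0,1)$ | $\frac12,\ \frac14,\ 0$ |
| $Q$ | $(1,1)$ with probability $\frac12$, otherwise $(0,0)$ | $\frac12,\ 0,\ \frac12$ |

The two replacement bandits have the same gaps, and we also call them $P$ and $Q$.

Both conversions preserve the regrets on $P$ and $Q$. For (a) this is the hypothesis. For (b), since $\hat Y^1=0$ on both instances, we may assume that the SAP policy reads only the bits $\hat Y^j\oplus\hat Y^1$. By Theorem 2(a) and Remark 1, its regret then depends only on the error rates, so the choice of $P^\circ$ and $Q^\circ$ is immaterial.

A policy opens with action 3 almost surely if and only if its first-round regret on $P$ is zero. The same holds for action 2 and $Q$. The conversions therefore preserve these two openings, as well as the expected second-round regrets $r_P$ and $r_Q$.

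In either problem, fix an opening $k\in\{2,3\}$. Let $p$ and $q$ be the densities of its feedback under $P$ and $Q$ with respect to a common measure. Regard $\Lambda_k=q/p$ as a random variable under $P$. For $\lambda\ge0$, the three possible second actions contribute the integrands $2\lambda p+q$, $\lambda p$ and $q$ to $4\lambda r_P+2r_Q$. Minimizing over policies with this opening gives

$$\min\,(4\lambda r_P+2r_Q)=\int\min(\lambda p,q)=\mathbb E_P\min(\lambda,\Lambda_k).$$

The left side is the same in both problems. The right derivative of the right side in $\lambda$ is $\Pr_P\{\Lambda_k>\lambda\}$. Hence $\Lambda_k$ has the same law in both problems.

In SAP, $\Lambda_2$ takes exactly the values $2$ and $\frac23$, and $\Lambda_3$ takes exactly the values $2$ and $0$, each with positive probability. With independent arms, $\Lambda_3=\Lambda_2W$, where $W$ is the likelihood ratio of arm 3 and is independent of $\Lambda_2$. So both $2W$ and $\frac23W$ lie in $\{0,2\}$ almost surely. This forces $W=0$, and hence $\Lambda_3=0$ almost surely, a contradiction. ∎

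## C Proof of Theorem 3

Identify actions 1 and 2 with the choices $0$ and $x_t$. Apply the flip of Appendix A to each $P_x$, and let both conversions pass the context on unchanged. The flip preserves $\gamma_k(x)$, so the flipped instance satisfies the same linear model. Identity (4) holds in each round, so the regrets also agree against a comparator that depends on $x_t$.

Finally, $X_t(1)=0$, and (4) gives $X_t(2)=L_t(1)-L_t(2)$. Given $x_t$ and the past, this bounded reward has mean $x_t^\top(\theta_1-\theta_2)$, so the bandit is linear with that parameter. ∎
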